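# The Complexity of Combined Point Calculi on Paths and Minor-Closed Graph Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical qualitative calculi, such as the interval algebra and RCC8, are tractable on networks of bounded treewidth. We show that combining copies of the point algebra can destroy this property. For continuous temporal sequences of three instants without intermediary relations, satisfiability is NP-complete even when the constraint graph is a path labeled with basic relations. Under the Satisfiability Hypothesis, the optimal running time on paths of $n$ variables is $2^{n^{1/2\pm o(1)}}$ for three instants and $2^{n^{1\pm o(1)}}$ for any larger fixed number. With four instants, and without any hypothesis, refuting some paths by local consistency requires level $\Omega(n/\log n)$. We also classify satisfiability as polynomial or NP-complete on every minor-closed class of constraint graphs. This classification covers every fixed number of instants and every fixed partial order of qualitative scales.

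## 1. Introduction

Temporal sequences and multi-scale descriptions relate the same entities in several interdependent ways. Cohen-Solal, Bouzid, and Niveau (2026) unify such combinations through *multi-algebras*. Their slicing theorem and refinement theorem obtain tractability by restricting the relations of a network. Among the possible continuations of their work, they list the transfer of classical algorithms, reasoning stronger than algebraic closure, and the study of complexity in terms of the numbers of entities and components.

In the classical setting, one can also obtain tractability by restricting the *graph* of a network. A path of non-empty point algebra relations, for instance, is always satisfiable. Combinations behave differently.

**Example 1.** Three points move continuously on a line. At a first instant $x=y$ and $y<z$. At the next, $x>y$ and $y=z$. No constraint is stated between $x$ and $z$, yet these points must exchange their order. This is impossible if no intermediary relation is allowed between consecutive instants.

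We show that such implicit interactions can encode any problem of NP along a single path. For sequences of $m$ instants and paths of $n$ variables, we obtain the following bounds. The lower bounds need only basic relations, and those on running time assume the Satisfiability Hypothesis (Section 2.2).

| Instants | Upper bound | Lower bound, for every $\varepsilon>0$ |
|---|---|---|
| $m\le2$ | polynomial | |
| $m=3$ | $2^{O(\sqrt n\log n)}$ | NP-complete, no $2^{O(n^{1/2-\varepsilon})}$ algorithm |
| fixed $m\ge4$ | $2^{O(n\log n)}$, on all graphs | NP-complete, no $2^{O(n^{1-\varepsilon})}$ algorithm |

The hard paths for three instants lie in a subclass that meets every hypothesis of the slicing theorem except dissociability. Unless P = NP, that hypothesis therefore cannot be traded for bounded treewidth, or even for acyclicity.

Section 2 gives the background. Section 3 shows how a path can inspect a binary word. Section 4 proves the bounds of the table and an unconditional lower bound on local consistency. Section 5 classifies all minor-closed graph classes, for sequences and for scales. Section 6 discusses limitations and concludes.

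## 2. Background and Related Work

### 2.1 Combined Point Calculi

The relations of the point algebra PA are the unions of $<$, $=$, and $>$. The universal one is denoted $\mathcal B$, and all except $\neq$ are called *convex*. A relation of a combined point calculus is a tuple of PA relations. It is basic, convex, or universal when all its components are.

A *network* assigns a relation to each pair of distinct variables. Its *constraint graph* joins the pairs whose relation is not universal. A *scenario* assigns a basic relation to every pair. A *basic path* is a network whose constraint graph is a path with basic relations on its edges, and *convex paths* are defined likewise.

We consider two families of calculi.

- In the *temporalized point calculus* $\mathrm{TPC}_m$, entities are continuous real functions of time, compared at instants $\tau_1<\dots<\tau_m$. On each interval $[\tau_i,\tau_{i+1}]$, the basic relation of every pair of entities, constrained or not, changes at most once (Westphal et al., 2013; Cohen-Solal et al., 2026).
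- In the *multi-scale point calculus* $\mathrm{SPC}_P$, entities are real numbers, compared through non-decreasing maps $g_i:\mathbb R\to\mathbb N$ called scales. These are indexed by a finite partial order $(P,\preceq)$. If $i\preceq j$, read "$i$ is finer than $j$", then $g_i(x)=g_i(y)$ implies $g_j(x)=g_j(y)$. We use *qualitative scales* (Cohen-Solal et al., 2015): a network is satisfiable if it has a solution for some such maps.

Throughout, $m$ and $P$ are fixed. Both calculi can be described with finite sets of *points*, which have one real coordinate per instant or scale.

**Definition 2.** A set of points is *admissible* for $\mathrm{TPC}_m$ if it contains no $x,y$ with $x_i<y_i$ and $x_{i+1}>y_{i+1}$ for some $i$. It is admissible for $\mathrm{SPC}_P$ if it is a chain for the coordinatewise order, and $x_i=y_i$ implies $x_j=y_j$ whenever $i\preceq j$. An *embedding* between sets of points is a map preserving $<$ and $=$ in every coordinate.

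**Lemma 3.** *A network is satisfiable if and only if its variables can be mapped into an admissible set so that every constraint holds coordinatewise.*

*Proof.* In $\mathrm{TPC}_m$, a pair passing from $<$ to $>$ must pass through $=$, which makes two changes. Conversely, interpolate an admissible assignment linearly. On each interval, the difference of two functions is affine and does not take both strict signs. Their relation thus changes at most once.

In $\mathrm{SPC}_P$, the tuples $(g_i(x))_{i\in P}$ form an admissible set. Conversely, list a finite admissible set in increasing order as $x^1,\dots,x^q$, with coordinates replaced by their ranks. Put $g_i=x^k_i$ on $[k,k+1)$, and extend by constants on both sides. ∎

From now on, a *solution* is an assignment as in Lemma 3. Its coordinates can be taken in $\{1,\dots,n\}$, so satisfiability is in NP and is decidable in time $2^{O(n\log n)}$.

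We write $x\ll y$ if $x_i<y_i$ for all $i$, and extend this notation to sets. If $X\ll Y$ and both sets are admissible, then $X\cup Y$ is admissible.

**Remark 4.** Place copies of all finite admissible sets, up to isomorphism, in a $\ll$-increasing sequence, and let $\mathcal U$ be their union. Each coordinate interprets PA on $\mathcal U$. The loose integration of these interpretations has the same satisfiable networks as the original calculus, and its universal relation is $\mathcal U\times\mathcal U$. Our results therefore also hold for loose integrations whose basic relations are exhaustive.

### 2.2 Restrictions on Relations and on Graphs

The closest hardness result is due to Westphal et al. (2013). On unrestricted graphs, temporal sequences over PA are NP-complete, even with only basic and universal relations. Tractable sets of relations are known for totally ordered scales (Cohen-Solal, 2026).

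For graphs of bounded treewidth, polynomial algorithms exist under $\omega$-categoricity (Bodirsky & Dalmau, 2013) and under amalgamation of scenarios (Huang, Li, & Renz, 2013). The patchwork property gives fixed-parameter tractability (Dabrowski et al., 2021a). Disjunctive temporal problems with small integer constants remain polynomial at fixed treewidth, but are W[1]-hard in this parameter (Dabrowski et al., 2021b, 2024). We know of no earlier hardness result for the two combined calculi at bounded treewidth.

The *Satisfiability Hypothesis* (SH) of Stearns and Hunt (1990) is equivalent to the following statement: for every $\varepsilon>0$, 3SAT with $s$ clauses has no $2^{O(s^{1-\varepsilon})}$-time algorithm. See MIT Hardness Group (2026, Lemma 2.1), who also discuss its use since the refutation of the Exponential Time Hypothesis.

## 3. Reading a Tape along a Path

In this section, we show that every solution in $\mathrm{TPC}_3$ contains a binary word, and that suitable paths move along this word. Distant parts of a path can then communicate, because they read the same word.

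### 3.1 Marks and Instructions

**Definition 5.** Let $X$ be finite and admissible for $\mathrm{TPC}_3$, and let $j\in\{1,3\}$. A number $t$ is a *$j$-mark* if some $x,y\in X$ satisfy $x_2=y_2=t$ and $x_j\ne y_j$.

The 1-marks, in increasing order, are the *cells* of the *tape* of $X$. A cell holds 1 if it is a 3-mark, and 0 otherwise. A point $x$ *stands on* the cell $t$ if $x_2=t$.

**Lemma 6.** *If $x,y\in X$ and $x_j=y_j$, then no $j$-mark lies strictly between $x_2$ and $y_2$.*

*Proof.* If $z\in X$ and $x_2<z_2<y_2$, admissibility gives $x_j\le z_j\le y_j$. All such points have the same $j$-th coordinate. ∎

**Definition 7.** An *instruction* is one of the following sequences of relations, read along a path. Each has a convex form and a basic form that refines it.

| Instruction | Convex form | Basic form |
|---|---|---|
| Right | $(<,=,\le)(=,<,\le)(<,=,\le)$ | $(<,=,=)(=,<,<)(<,=,=)$ |
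| Left | $(>,=,\ge)(=,>,\ge)(>,=,\ge)$ | $(>,=,=)(=,>,>)(>,=,=)$ |
| Next | $(<,=,<)(\le,<,=)(<,=,<)$ | $(<,=,<)(<,<,=)(<,=,<)$ |
| One | $(<,=,<)(>,=,>)$ | the same |
| Zero | $(>,=,=)(=,>,=)(=,<,=)(<,=,=)(=,<,=)(=,>,=)(>,=,=)$ | the same |

A *program* is a sequence of instructions. Its path is obtained by concatenation, and the endpoints of the instructions are its *head variables*.

In an *execution* of a program on a binary word, Right and Left move a head by one position. One and Zero leave the head in place and require the corresponding symbol. Next requires the symbol 1 and moves the head to the next 1 on the right.

**Lemma 8.** *In any solution of a network containing the path of a program, in either form, the head variables stand on cells and follow an execution on the tape.*

*Proof.* It suffices to treat the convex forms. The first and last relations of each instruction show that both its endpoints stand on cells.

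For Right and Left, Lemma 6 applied to the middle relation shows that these cells are consecutive. For Next, both cells are 3-marks, and Lemma 6 excludes a 3-mark between them. For One, the two cells coincide and are a 3-mark.

For Zero, call the points $p^0,\dots,p^7$ and put $t=p^0_2=p^1_2$. The fourth relation makes $p^3_2$ a cell. By Lemma 6, both $t$ and $p^3_2$ are the first cell above $p^2_2$, so $p^3_2=p^4_2=t$. Likewise, both $t$ and $p^6_2$ are the last cell below $p^5_2$, so $p^7_2=t$. Finally, $p^2_2<t<p^5_2$ and $p^2_3=p^5_3$. Hence $t$ is not a 3-mark. ∎

### 3.2 From Executions to Solutions

Let $w:\mathbb Z\to\{0,1\}$ have no two adjacent zeros. Put
$$\gamma_i=\begin{cases}i&\text{if }w_i=0,\\ i+1&\text{if }w_{i+1}=0,\\ i+\frac12&\text{otherwise.}\end{cases}$$
If $w_i=0$, then $\gamma_{i-1}=\gamma_i=i$. If $w_i=1$, then $\gamma_{i-1}\le i-\frac12$ and $\gamma_i\ge i+\frac12$. The set
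$$X_w=\bigcup_{i\in\mathbb Z}\ [i-\tfrac12,i+\tfrac12]\times\{i\}\times[\gamma_{i-1},\gamma_i]$$
is admissible for $\mathrm{TPC}_3$. Let $Y_w\subseteq X_w$ consist of the points
$$l_i=(i-\tfrac12,i,\gamma_{i-1}),\qquad h_i=(i,i,i),\qquad r_i=(i+\tfrac12,i,\gamma_i).$$
The set $Y_w$ is a coordinatewise chain in which $x_1=y_1$ implies $x_3=y_3$.

**Lemma 9.** *Given an execution of a program on $w$, its convex path has a solution in $Y_w$ and its basic path has a solution in $X_w$. In both, a head at position $i$ is represented by $h_i$.*

*Proof.* Suppose that an instruction starts at position $i$. For Next, let $i'\in\{i+1,i+2\}$ be its target, and note that $\gamma_i=\gamma_{i'-1}$. The following intermediate points satisfy the required relations.

| Instruction | Convex form | Basic form |
|---|---|---|
| Right | $r_i,\ l_{i+1}$ | $(i+\frac12,i,i),\ (i+\frac12,i+1,i+1)$ |
| Next | $r_i,\ l_{i'}$ | $(i+\frac14,i,\gamma_i),\ (i'-\frac14,i',\gamma_i)$ |
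| One | $r_i$ | $(i+\frac14,i,i+\frac14)$ |
| Zero | $l_i,\ r_{i-1},\ l_i,\ r_i,\ l_{i+1},\ r_i$ | the same |

For Left, reverse the points used for Right from $i-1$. ∎

All points used for Zero have third coordinate $i$. Thus, for every basic instruction other than Next, the points used depend only on the instruction and on $i$.

## 4. Satisfiability on Paths

We first prove hardness for three instants and give an algorithm with the matching exponent. We then show that a fourth instant permits a nearly linear reduction.

### 4.1 Hardness with Three Instants

**Proposition 10.** *A 3SAT instance with $s$ clauses can be transformed in polynomial time into a program of length $O(s^2)$ with the following properties. If the instance is satisfiable, the program has an execution on a word without adjacent zeros. Otherwise, it has no execution on any word.*

*Proof.* By the local replacements of Schaefer (1978), we may start from positive 1-in-3 SAT, with $O(s)$ triples over variables $1,\dots,\nu$, where $\nu=O(s)$. Exactly one variable of each triple must be true.

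Number the initial position $-1$. The program first moves to $4\nu+3$, applying One at every position of $[-1,4\nu+3]$ that is not a multiple of 4. It then returns to 0. We regard $v$ as true when position $4v$ holds 0.

Let $\mathrm{Shift}(d)$ denote $d$ copies of Right, or $-d$ copies of Left if $d<0$. For each triple $(a,b,c)$, append
$$\mathrm{Shift}(4a-3)\ \mathrm{Next}^3\ \mathrm{Shift}(4b-4a-3)\ \mathrm{Next}^3\ \mathrm{Shift}(4c-4b-3)\ \mathrm{Next}^3\ \mathrm{Shift}(-4c-1)\ \mathrm{Zero}.$$

From position $4v-3+e$, with $e\in\{0,1,2\}$, three instructions Next lead to $4v+e$ if $v$ is false, and to $4v+e+1$ if $v$ is true. Starting from 0, the head therefore reaches the final test at position $e-1$, where $e\in\{0,1,2,3\}$ counts the true variables of the triple. Positions $-1$, $1$, and $2$ hold 1. The test thus forces $e=1$ and leaves the head at 0 for the next triple.

Conversely, given a solution of the instance, put zeros at position 0 and at the positions $4v$ of the true variables. Put ones elsewhere. The calculation above shows that the program executes on this word. ∎

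By Lemmas 8 and 9, the basic path of this program is satisfiable in $\mathrm{TPC}_3$ if and only if the instance is satisfiable.

### 4.2 A Matching Algorithm for Three Instants

The algorithm divides a solution into pieces, each of which embeds in a set with a short description. We begin with these sets.

**Definition 11.** Let $u$ be a word whose letters are non-empty subsets of $\{1,3\}$. Insert $n$ empty letters before, between, and after its letters, and call the result $\bar u$. For $j\in\{1,3\}$, let $c_j(t)$ be $n$ times the number of letters containing $j$ among the first $t$ letters of $\bar u$. The *template* $M_n(u)$ is
$$\{x\in\mathbb Z^3:\ 1\le x_2\le|\bar u|\ \text{ and }\ c_j(x_2-1)\le x_j\le c_j(x_2)\text{ for }j=1,3\}.$$

A template is admissible, and has polynomial size when $|u|\le2n$. A *run* of $u$ is a maximal block of equal letters. Two points *share a coordinate* if $x_j=y_j$ for some $j$.

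**Lemma 12.** *Let $X$ be a non-empty set of at most $n$ points, admissible for $\mathrm{TPC}_3$. Then $X$ embeds in a template $M_n(u)$ with $|u|\le 2n$ such that:*

1. *if the third coordinate is constant on $X$, every letter of $u$ is $\{1\}$;*
2. *if every point of $X$ shares a coordinate with a point of $D\subseteq X$, then $u$ has at most $10|D|$ runs.*

*Proof.* Partition $X$ into *layers* $1,\dots,q$ by increasing second coordinate. For $j\in\{1,3\}$, let $e^j_{2k-2}$ and $e^j_{2k-1}$ be the least and greatest $j$-th coordinates in layer $k$. Admissibility gives $e^j_0\le\dots\le e^j_{2q-1}$. Define
$$v_k=\{j:e^j_{k-1}<e^j_k\}\qquad(1\le k\le 2q-1),$$
so that $v_{2k-1}$ belongs to layer $k$. Let $u$ be $v$ with its empty letters deleted.

Send each layer with a non-empty letter to the position of that letter in $\bar u$. Send the other layers, in order, to the corresponding blocks of inserted letters. In coordinate $j$, send the distinct values among the $e^j_k$ to $0,n,2n,\dots$. Fewer than $n$ other values lie between two consecutive ones, so they can be sent in order to intermediate integers. This is an embedding in $M_n(u)$, and (1) is immediate.

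For (2), call a layer *special* if it is the first or last layer containing a point with $x_j=a_j$, for some $a\in D$ and $j\in\{1,2,3\}$. There are at most $5|D|$ special layers, including layers $1$ and $q$.

Let $k<k'$ be consecutive special layers. If $k'=k+1$, only one letter lies between theirs. Otherwise, a point in an intermediate layer satisfies $x_j=a_j$ for some $a\in D$, and $j\neq2$ because this layer is not special. The value $a_j$ then occurs in a layer at most $k$ and in a layer at least $k'$. Hence $e^j_{2k-1}=e^j_{2k'-2}$, and no letter strictly between those of $k$ and $k'$ contains $j$. In both cases, the non-empty letters in between are all equal. This gives at most $10|D|$ runs. ∎

**Proposition 13.** *In $\mathrm{TPC}_3$, satisfiability of paths of $n$ variables, with arbitrary relations, is decidable in time $2^{O(\sqrt n\log n)}$.*

*Proof.* If an edge allows $(<,<,<)$ or $(>,>,>)$, delete it and solve the two parts separately. Their solutions can be translated apart in the required order. We may thus assume that no edge allows either relation.

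Add two isolated variables $\bot$ and $\top$, and count them in $n$. Observe that two points of an admissible set either share a coordinate or are comparable under $\ll$.

*Cuts.* A *cut* is a tuple $(L,S,a,\sigma)$ such that:

- $L$ and $S$ are disjoint sets of variables, with $|S|\le\sqrt n$ and $a\in S$;
- every neighbor of a variable of $L$ belongs to $L\cup S$;
- $\sigma$ is a triple of weak orders on $S$.

The set $L$ is a union of components of the graph with $S$ removed, and there are at most $|S|+3$ such components. Hence there are $2^{O(\sqrt n\log n)}$ cuts. A cut is *realizable* if the subnetwork on $L\cup S$ has a solution that induces $\sigma$ and satisfies $L\ll a$.

*Arcs.* Put $d=3\sqrt n+2$. Consider cuts $(L,S,a,\sigma)$ and $(L',S',a',\sigma')$ with $L\subseteq L'$ and $L\cup S\subseteq L'\cup S'$, and put $W=(L'\cup S')\setminus L$. Draw an arc from the first cut to the second if the subnetwork on $W$ has a solution that:

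- lies in some $M_n(u)$, where $|u|\le2n$ and $u$ has at most $10d$ runs;
- induces $\sigma$ and $\sigma'$;
- satisfies $a\ll a'$, $a\ll W\setminus S$, and $W\setminus S'\ll a'$.

To test this, enumerate $u$ and the points assigned to $S\cup S'$. There are $2^{O(\sqrt n\log n)}$ choices. Each leaves a constraint problem on disjoint paths, with unary constraints and a domain of polynomial size. Such a problem is solvable in polynomial time.

The algorithm accepts if the cut with $L=\varnothing$ and $S=\{\bot\}$ reaches the cut with $S=\{\top\}$ and all other variables in $L$.

*Soundness.* We show that an arc from a realizable cut leads to a realizable cut. The solutions on $L\cup S$ and on $W$ both induce $\sigma$. After applying increasing bijections to the coordinates, they agree on $S$. In their union, $L\ll a\ll W\setminus S$, so the union is admissible. No edge joins $L$ to $W\setminus S$, so it is a solution. It also satisfies $L'\ll a'$. Acceptance therefore implies satisfiability.

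*Completeness.* Take a solution with $\bot\ll x\ll\top$ for all other variables $x$. Choose a longest chain of variables $\bot=a_0\ll\dots\ll a_r=\top$. Let $S_i$ contain the variables sharing a coordinate with $a_i$, and let $L_i=\{x:x\ll a_i\}$. Since no edge joins $\ll$-comparable points, all neighbors of $L_i$ lie in $L_i\cup S_i$.

Each variable belongs to at most three sets $S_i$. Thus fewer than $3\sqrt n$ indices have $|S_i|>\sqrt n$. Every other index, including $0$ and $r$, defines a cut.

Let $i<j$ be consecutive indices defining cuts, and let $W=(L_j\cup S_j)\setminus L_i$. The set $D=\{a_i,\dots,a_j\}\subseteq W$ has at most $d$ elements. Every variable of $W$ shares a coordinate with one of them, since otherwise it could be inserted into the chain. By Lemma 12, the solution on $W$ embeds in a template with at most $10d$ runs. The other conditions for an arc follow from the definitions of $L_i,S_i,L_j,S_j$. Hence the algorithm accepts. ∎

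### 4.3 A Nearly Linear Reduction with Four Instants

The quadratic size in Proposition 10 comes from moving the head one cell at a time. With a fourth instant, we can confine the head to a prescribed part of the tape and let it jump within that part.

**Proposition 14.** *A 3SAT instance with $s$ clauses reduces in polynomial time to a basic path of $\mathrm{TPC}_4$ with $O(s\log s)$ variables.*

*Proof.* By splitting variables along cycles of implications, we may assume that each variable occurs in at most eight clauses. For each variable $v$, introduce $v'$, replace $\neg v$ by $v'$, and add the clauses $v\vee v'$ and $\neg v\vee\neg v'$.

The resulting formula $\psi$ has $O(s)$ clauses, each entirely positive or entirely negative. Each clause shares a variable with at most 27 others. Color the clauses greedily, with colors $\chi(j)\in\{0,\dots,27\}$, so that clauses sharing a variable have different colors.

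*The pattern.* Give the clauses distinct binary names of length $\lambda=O(\log s)$. The *label* of the clause named $b_1\cdots b_\lambda$ is
$$010\ \,11b_1\ \,11b_2\cdots11b_\lambda\ \,11.$$
Its length is $\kappa=3\lambda+5$.

The *block* of a variable consists of 28 slots of length $\kappa$, numbered from 0, followed by $?11$. The unspecified symbol $?$ represents the value of the variable. If the variable occurs in clause $j$, slot $\chi(j)$ contains the label of $j$. Unused slots contain only ones.

Let $\pi$ consist of $11$, then all the blocks, then a final $?$. Number its positions $0,\dots,\ell$. Apart from the two initial zeros of a label, symbols other than 1 are at distance at least three. In every completion of $\pi$, the factor $010$ therefore occurs only at the beginning of a label.

*The path.* We use basic instructions, with $=$ added as the fourth component. The *initial program* moves from position 0 to $\ell$ and tests every specified symbol of $\pi$. The *program of clause $j$* tests $\kappa$ consecutive symbols against its label. It then moves to distance $(28-\chi(j))\kappa$ to the right of its starting position. There it applies One if the clause is positive, and Zero if it is negative.

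Let $f$ and $g$ be the first and last variables of the initial program. The path begins with
$$p'\ (=,=,<,=)\ p\ (=,=,=,<)\ f\ \cdots\ g\ (=,=,<,<)\ q'\ (=,=,>,=)\ q\ (=,=,=,>)\ y\ (>,>,>,=)\ y^0.$$
For each clause $j=1,2,\dots$, it continues with
$$y^{j-1}\ (<,<,<,=)\ [\text{program of clause }j]\ (>,>,>,=)\ y^j.$$
It has $O(s\log s)$ variables.

*Soundness.* Consider the tape given by the first three coordinates of a solution. By Lemma 8, the cells from $f_2$ to $g_2$ hold a completion of $\pi$.

The first instruction is One, so some point $o$ satisfies $o_2=f_2<y_2$ and $f_3<o_3$. Admissibility gives $f_3<o_3\le y_3$, and hence $f_4\le y_4$. Every variable $x$ after $y$ has $x_4=y_4$, so $p_4<x_4<q_4$. Using admissibility twice, we obtain
$$p'_3<p_3\le x_3\le q_3<q'_3,\qquad\text{and then}\qquad f_2=p'_2\le x_2\le q'_2=g_2.$$

Every clause program thus executes within the completion of $\pi$. The program of clause $j$ must start at a copy of its label, in the block of one of its variables. Its last test shows that this variable satisfies the clause.

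*Completeness.* Complete $\pi$ with a satisfying assignment, and put ones at position $\ell$ and outside $[0,\ell]$. The resulting word $w$ has no adjacent zeros.

Execute each clause program in the block of the first variable that satisfies the clause. Use the points of Lemma 9, and set $y=h_\ell$ and $y^j=h_0$ for all $j$. All these points have third coordinate in $[0,\ell]$. Give them fourth coordinate 0, and set
$$p'=(0,0,-\tfrac12,-1),\quad p=(0,0,0,-1),\quad q=(\ell,\ell,\ell,1),\quad q'=(\ell,\ell,\ell+\tfrac12,1).$$
The first three coordinates of every point lie in $X_w$, and no pair is inverted between coordinates 3 and 4. The set is therefore admissible, and all the constraints hold. ∎

### 4.4 Running Time and Local Consistency

We can now state our first theorem.

**Path theorem.** *Consider satisfiability in $\mathrm{TPC}_m$, for fixed $m$, on paths of $n$ variables.*

1. *For $m\le2$, it is polynomial.*
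2. *For $m=3$, it is NP-complete and decidable in time $2^{O(\sqrt n\log n)}$. Under SH, it has no $2^{O(n^{1/2-\varepsilon})}$-time algorithm for any $\varepsilon>0$.*
3. *For $m\ge4$, it is NP-complete and decidable in time $2^{O(n\log n)}$. Under SH, it has no $2^{O(n^{1-\varepsilon})}$-time algorithm for any $\varepsilon>0$.*

*All the hardness statements hold for basic paths.*

*Proof.* The case $m=1$ is PA. For $m=2$, add a constant third coordinate and apply Lemma 12(1). Every admissible set of at most $n$ points embeds in the single set $U_n$ formed by the first two coordinates of $M_n(\{1\}^{2n})$. It remains to solve a path over this domain of polynomial size.

Item 2 follows from Propositions 10 and 13, and item 3 for $m=4$ follows from Proposition 14. For larger $m$, repeat the last component of every relation. Solutions extend by repeating their last coordinate. ∎

The second reduction also limits procedures that are stronger than algebraic closure.

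**Definition 15.** A network is *$k$-locally satisfiable* if there is a non-empty family of satisfiable scenarios such that:

- each is defined on at most $k$ variables and refines the network on them;
- the family is closed under restriction;
- each member on fewer than $k$ variables extends, within the family, to any further variable.

Propagation among scenarios on at most $k$ variables never eliminates a member of such a family, so it cannot refute the network. For $k\ge3$, neither can algebraic closure.

**Locality theorem.** *There is $c>0$ such that, for every $m\ge4$, $\mathrm{TPC}_m$ has unsatisfiable basic paths with an arbitrarily large number $n$ of variables that are $\lfloor cn/\log n\rfloor$-locally satisfiable.*

*Proof.* We use the width lower bound for Tseitin formulas on cubic expanders (Ben-Sasson & Wigderson, 2001), in the game form of Atserias and Dalmau (2008). For some $\delta>0$, there are unsatisfiable 3-CNF formulas $\phi$ with an arbitrarily large number $s$ of clauses and at most eight occurrences per variable, having the following property. Some non-empty family $\mathcal H$ of partial assignments is closed under restriction, contains no assignment that falsifies a clause, and extends each of its members on fewer than $\delta s$ variables to any further variable.

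Apply Proposition 14 to $\phi$. No splitting is needed, and the resulting path is unsatisfiable. Put $k=\lfloor\delta s/3\rfloor$.

For a set $A$ of at most $k$ path variables, consider the clauses of $\psi$ whose programs meet $A$. Let $V(A)$ contain the variables of $\phi$ underlying these clauses, so that $|V(A)|\le3|A|$. Any $\alpha\in\mathcal H$ with domain $V(A)$ satisfies these clauses, once we set $v'=\neg v$.

Assign points to $A$ as in the completeness proof, using the first satisfying variable of each of these clauses. The instruction Next is never used. The points of a clause program therefore depend only on that choice, and all other points are independent of $\alpha$.

These points satisfy the constraints within $A$. They form an admissible set, by the argument used for completeness, with $w$ obtained from any total extension of $\alpha$. They thus define a satisfiable scenario on $A$.

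The resulting family inherits restriction and extension from $\mathcal H$. Since $s\le n=O(s\log s)$, we have $k=\Omega(n/\log n)$. Repeating the last coordinate handles $m>4$. ∎

## 5. Tractability on Minor-Closed Classes

We now treat arbitrary minor-closed classes of constraint graphs, for both calculi. The boundary is determined by one number.

**Definition 16.** The *interaction degree* $\Delta$ of $\mathrm{TPC}_m$ is $\min(m-1,2)$, the largest number of neighbors of an instant. That of $\mathrm{SPC}_P$ is the largest number of scales incomparable with a single scale.

**Example 17.** The fineness order of days, months, and years has $\Delta=0$. That of days, weeks, and months has $\Delta=1$. That of weeks, months, and years has $\Delta=2$.

### 5.1 Hard Cases

**Lemma 18.** *Let $Q\subseteq P$ carry the induced order. A network of $\mathrm{SPC}_Q$ is satisfiable if and only if it is satisfiable in $\mathrm{SPC}_P$ with universal relations at the added scales.*

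*Proof.* Restricting a solution gives one direction. For the other, replace each point $x$ by the point $x'$ defined by
$$x'_i=\sum_{j\in Q,\ i\preceq j}x_j\qquad(i\in P).$$
The original points form a chain, so the new ones do too, and two sums are equal exactly when all their terms are equal. The new set is therefore admissible. For $i\in Q$, the coordinates $x'_i$ and $x_i$ induce the same weak order. ∎

**Proposition 19.** *If $\Delta\ge2$, satisfiability is NP-hard on convex paths.*

*Proof.* Only $\mathrm{SPC}_P$ remains to be treated. Choose a scale 2 that is incomparable with two scales 1 and 3. Name them so that $3\not\preceq1$, and put $Q=\{1,2,3\}$. Every admissible set for $\mathrm{SPC}_Q$ is admissible for $\mathrm{TPC}_3$, and every $Y_w$ is admissible for $\mathrm{SPC}_Q$. The claim follows from Proposition 10 and Lemmas 8, 9, and 18. ∎

For $\Delta=1$, we simulate integer difference constraints. The use of Sidon sets to prove their hardness in treewidth follows Dabrowski et al. (2021b, 2024).

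**Proposition 20.** *If $\Delta=1$, satisfiability is NP-hard on planar graphs and W[1]-hard when parameterized by treewidth.*

*Proof.* Two incomparable scales have the same admissible sets as $\mathrm{TPC}_2$. By Lemma 18, it suffices to treat $\mathrm{TPC}_2$. Define cells as before, and number them consecutively.

For $c\ge0$ and $\rho\in\{\ge,\neq\}$, consider the path from $x$ to $y$ labeled
$$\big((<,=)(=,<)\big)^c\ (<,=)\ (\mathcal B,\rho).$$
The variable $x$ stands on some cell, say number $i$. By Lemma 6, the variable preceding $y$ stands on cell $i+c$. If $y$ stands on cell $j$, then $(i+c)\mathrel\rho j$. Conversely, any integers satisfying this condition are realized with $x=(i,i)$ and $y=(j,j)$ in the admissible set $\{(t,t),(t+1,t):t\in\mathbb Z\}$.

Let $D\subseteq[-K,K]$ be a set of integers. The integer constraint $y-x\in D$ is the conjunction of $x+K\ge y$, $y+K\ge x$, and one disequality for each excluded difference. It is thus expressed by parallel paths of total size $O(K^2)$. Both $x$ and $y$ begin such a path, so both stand on cells.

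For planar hardness, impose $y-x\in\{-2,-1,1,2\}$ on each edge of a planar graph. A solution gives a 3-coloring modulo 3, and a coloring by $0,1,2$ gives a solution. Replacing edges by parallel paths preserves planarity, and planar 3-coloring is NP-complete (Garey, Johnson, & Stockmeyer, 1976).

For treewidth, reduce from $k$-Clique on vertices $1,\dots,\nu$. Put $a_u=u+2\nu u^2$. A non-zero difference $a_u-a_v$ determines $u-v$ by reduction modulo $2\nu$, and then determines $u+v$. On variables $o,x_1,\dots,x_k$, impose
$$x_i-o\in\{a_1,\dots,a_\nu\},\qquad x_i-x_j\in\{a_u-a_v:\ u,v\text{ adjacent}\}\quad(i<j).$$
These constraints are satisfiable exactly when there is a $k$-clique. Deleting these $k+1$ variables from the network leaves disjoint paths, so its treewidth is at most $k+2$. ∎

### 5.2 Polynomial Cases

The three arguments below use known ideas. The first concerns the totally ordered scales studied by Cohen-Solal (2026). The second is a sampling argument in the sense of Bodirsky, Macpherson, and Thapper (2013). The third is the usual reduction for bounded treedepth (Nešetřil & Ossona de Mendez, 2006).

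**Proposition 21.** *Satisfiability is polynomial in each of the following cases:*

1. *$\Delta=0$;*
2. *$\Delta=1$ and the treewidth is bounded;*
3. *the constraint graphs contain no path on $d$ vertices, for a fixed $d$.*

*Proof.* (1) Here the components form a chain of scales. Write each PA relation as a conjunction of conditions $x\le y$, $y\le x$, and $x\ne y$. Draw an arc for each inequality $\le$, at any scale. Each arc implies the same inequality at the coarsest scale. The variables of a strongly connected component are therefore equal at that scale, and we reject if this violates a disequality.

Otherwise, solve each component recursively with the remaining scales, accepting when none remains. Add a constant coarsest coordinate to each solution. Translating these solutions into $\ll$-increasing position, in a topological order of the components, satisfies all remaining constraints.

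(2) Finite-domain problems of bounded treewidth are polynomial (Freuder, 1990). It therefore suffices to construct an admissible set of polynomial size in which all admissible sets of at most $n$ points embed. For $\mathrm{TPC}_2$, we have $U_n$.

For $\mathrm{SPC}_P$, group each scale with the scale incomparable to it, if there is one. Any third scale is finer than both or coarser than both. The groups thus form levels $Q_1,\dots,Q_h$, from coarsest to finest. Let $T_k$ be the chain $U_n$ if $|Q_k|=2$, and $\{1,\dots,n\}$ otherwise.

Consider $T=T_1\times\dots\times T_h$. For $i\in Q_k$, define the $i$-th coordinate of $(u^1,\dots,u^h)$ as the lexicographic rank of $(u^1,\dots,u^{k-1},u^k_i)$. This makes $T$ an admissible set of polynomial size.

Given an admissible set of at most $n$ points, embed its projection on each $Q_k$ in $T_k$. For two distinct points, consider the first level at which they differ. Their comparisons up to that level are preserved. At all finer scales they are strictly ordered in the same direction, both before and after the mapping. We have thus obtained an embedding in $T$.

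(3) A depth-first search forest has depth less than $d$, and every edge joins a variable to an ancestor. Work upward from the leaves. Whenever two sibling subtrees, or two whole trees, are isomorphic with the same internal relations and the same relations to their ancestors, delete one of them. This preserves satisfiability, since deleted variables can reuse the points of their copies. By induction on height, the reduced subtrees have bounded size and boundedly many types. The procedure therefore runs in polynomial time and leaves a network of bounded size. ∎

### 5.3 The Classification

**Dichotomy theorem.** *Fix $\mathrm{TPC}_m$, or $\mathrm{SPC}_P$ with qualitative scales, and let $\mathcal G$ be a minor-closed class of graphs. Satisfiability of networks whose constraint graph belongs to $\mathcal G$ is NP-complete if:*

- *$\Delta=1$ and $\mathcal G$ contains all planar graphs, or*
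- *$\Delta\ge2$ and $\mathcal G$ contains all paths.*

*It is polynomial in every other case.*

*Proof.* Hardness follows from Propositions 19 and 20. A minor-closed class that omits a planar graph has bounded treewidth (Robertson & Seymour, 1986). One that omits a path has no member containing that path. Proposition 21 thus covers all remaining cases. ∎

## 6. Discussion and Conclusion

### 6.1 Consequence for the Slicing Theorem

Let $\mathcal S$ be the set of convex relations of $\mathrm{TPC}_3$. It is a subclass containing the basic relations. Its slices are minimal (van Beek & Cohen, 1990). It is preserved by projection closure, because every projection of a PA relation is $\varnothing$, $\le$, $\ge$, or $\mathcal B$. Algebraically closed scenarios are satisfiable by Lemma 3. Projection-consistent relations are satisfiable by the result of Cohen-Solal et al. (2026) on tree multi-algebras.

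Thus $\mathcal S$ meets every hypothesis of the slicing theorem other than dissociability. By the path theorem, it is nevertheless NP-complete on paths. Unless P = NP, the only minor-closed restrictions that make it tractable are those that bound the length of paths.

### 6.2 Limitations

Our multi-scale results concern scales constrained only by their fineness order, or the fixed scales obtained from Remark 4. They do not classify numerical calendars such as the Gregorian one. The multi-scale hardness proof on paths uses convex relations that are not all basic. We have determined the running-time exponents only for temporal sequences, and their optimality assumes SH.

### 6.3 Conclusion and Future Work

Three copies of the point algebra suffice to make satisfiability NP-complete on paths. Under SH, four instants make paths as hard as arbitrary networks, up to a factor $n^{o(1)}$ in the exponent. For both families of calculi, the interaction degree determines the complexity on every minor-closed class.

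Two questions remain open. The first is to classify the orders of scales for which basic paths are already hard. The second is to find the level of local consistency needed on paths with exactly three instants.
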